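# The Bandwidth/Latency Tradeoff of QR by Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Ballard, Demmel, Grigori, Jacquelin and Knight conjectured that the bandwidth and latency costs of a parallel QR decomposition of an $m\times n$ matrix have product $\Omega(n^2)$. We prove this for elimination algorithms, provided no processor starts with more than $n^2/800$ words. These are the algorithms that form each pivot column explicitly, generate their transformations from the values formed, and preserve the zeros they create. The elimination order, the local computation and the encoding of messages are unrestricted. Under mild size conditions, we also give an algorithm that attains the bound whenever its latency cost exceeds the unavoidable $\log P$. On tall-and-skinny matrices it uses $O(n^2)$ words and $O(\log P)$ messages simultaneously.

## 1 Introduction

Three-dimensional algorithms for QR decomposition move fewer words than two-dimensional ones, but send more messages. Write $F$, $W$ and $S$ for the largest numbers of operations, words and messages on any path of an execution. For an $m\times n$ matrix, $m\ge n$, on $P$ processors, put
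$$q=\max(1,\,nP/m).$$
The algorithms of Ballard et al. [BDGJK18] achieve $W=O(n^2/q^\delta)$ and $S=O(q^\delta(\log P)^2)$ for $\delta\in[1/2,2/3]$, over a restricted range of $P$. That paper conjectures $WS=\Omega(n^2)$, and its upper bound exceeds this by $(\log P)^2$.

Similar tradeoffs have been proved for fixed dependence graphs, such as that of Cholesky factorization [SCKD16]. QR has no single dependence graph. Householder's method, Givens orderings and reduction trees all produce different intermediate values, and 3D algorithms multiply transformations together before applying them. Our lower bound therefore concerns the information a processor must receive, however that information is computed.

**Theorem 1.** *Consider an elimination algorithm (Section 3.2) for real $m\times n$ matrices, $m\ge n$, on any number of processors, each of which starts with at most $n^2/800$ words. If a message of $w$ words costs $\alpha+w\beta$, then the runtime is at least $n\sqrt{2\alpha\beta}/20$. Consequently*
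$$W\cdot S\ \ge\ n^2/800. \tag{1}$$

The class includes Householder and Givens QR in every zero-preserving order, TSQR, CAQR, Tiskin's algorithm, and both algorithms of [BDGJK18]. The theorem allows recomputation, fast matrix multiplication and coded messages.

Our second result shows that (1) is sharp and that the factor $(\log P)^2$ is unnecessary.

**Theorem 2.** *Let $m\ge n$ and $P$ be powers of two, and let $\delta\in[1/2,2/3]$. Suppose $q^\delta=O(n)$ and $\log P=O(n)$. For a suitable distribution with $O(mn/P)$ entries per processor, an elimination algorithm computes a QR decomposition of a real $m\times n$ matrix, in Householder representation, with the following asymptotic costs:*

| # operations | # words | # messages |
|:-:|:-:|:-:|
| $mn^2/P$ | $n^2/q^\delta$ | $q^\delta+\log P$ |

Once $q^\delta=\Omega(\log P)$, this gives $WS=O(n^2)$, matching Theorem 1. When $m/n\ge P$, it gives $O(n^2)$ words and $O(\log P)$ messages, the cost of summing $P$ matrices of order $n$. Thus the polynomial tradeoff in [BDGJK18] is inherent in elimination, whereas the logarithmic tradeoff found there for tall-and-skinny matrices can be removed.

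We do not prove the conjecture for arbitrary algorithms. Methods based on Gram matrices, determinants or matrix iterations lie outside Theorem 1.

Section 2 describes elimination in a form that does not depend on its order, and Section 3 gives the machine model. Section 4 proves Theorem 1. Sections 5 and 6 develop subroutines for band matrix multiplication and nearly square QR. Section 7 combines them to prove Theorem 2. Section 8 covers earlier work and limitations.

## 2 QR by Elimination

### 2.1 Preliminaries

All matrices are real, and $a_j$ is column $j$ of $A$. A QR decomposition has the form $A=Q\begin{bmatrix}R\\0\end{bmatrix}$, with $Q$ orthogonal and $R$ upper triangular of order $n$. In *Householder representation*, $Q=I-VTV^T$, where $V$ is $m\times n$ unit lower trapezoidal and $T$ is upper triangular.

### 2.2 Elimination Schemes

Let $v=(v_1,\dots,v_n)$ be variables, with $v_j\in\mathbb R^{m-j+1}$. An *elimination scheme* is a sequence of matrix functions
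$$N_j=N_j(v_1,\dots,v_j)\in\mathbb R^{(m-j)\times(m-j+1)},\qquad 1\le j<n,$$
that are continuously differentiable on an open set, have full row rank, and satisfy
$$N_j\,v_j=0. \tag{2}$$
The matrix $N_j$ annihilates column $j$ and discards the pivot row. The $j$th *active column*, or pivot column, is
$$x_j(A,v)=N_{j-1}\cdots N_1\,a_j. \tag{3}$$
It is linear in $A$ and involves only $v_1,\dots,v_{j-1}$.

We call $v$ *exact for $A$* if $v_j=x_j(A,v)$ for every $j$. These equations determine $v$ recursively, and they describe elimination in exact arithmetic.

### 2.3 Examples

Say that a row is at *stage $j$* when exactly its first $j-1$ entries have been annihilated. A *step* takes two or more rows at one stage $j$. It applies a rotation or reflection, generated from their $j$th entries, that annihilates all but one of those entries. Householder QR, zero-preserving Givens orderings, and all reduction-tree and tiled variants consist of such steps.

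Any sequence of steps that triangularizes $A$ defines a scheme. One row remains behind at each stage, so $m-j+1$ rows reach stage $j$. Let $v_j$ list their $j$th entries on arrival. The entry surviving a step is, up to sign, the norm of the entries that entered it. Hence every step at stage $j$ is a function of $v_j$.

Each row passes through the stages in increasing order, so the steps can be sorted by stage without changing their product. Take $N_j$ to be the product of the steps at stage $j$, with the remaining row deleted.

Householder reconstruction [BDGJKN15] replaces the orthogonal factor of a panel by another one with the same leading columns, up to signs. This multiplies the panel's last $N_j$ on the left by an orthogonal function of $v_1,\dots,v_j$, which gives a scheme again.

Orthogonality is not part of the definition, so Gaussian elimination is also a scheme.

## 3 Computation Model

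### 3.1 Costs

We use the model of [BDGJK18], with real numbers as words. Each processor has unlimited memory and executes a sequence of tasks. An operation takes time $\gamma$. A send or a receive of $w$ words takes time $\alpha+w\beta$.

An execution is a DAG made of the processors' task sequences and an edge from each send to its receive. Every task starts as soon as its predecessors have finished. The runtime is therefore at most $\gamma F+\beta W+\alpha S$.

Our subroutines run in *phases*. In a phase, each processor performs its sends, then its receives, then its operations. A path meets the sends of at most one processor in a phase, and the receives and operations of at most one. To bound $F$, $W$ and $S$ up to a factor of two, it thus suffices to add the largest per-processor costs of the phases.

### 3.2 Elimination Algorithms

For the lower bound we give the machine more power. A processor may evaluate any continuously differentiable function of its words at no cost. Its initial words may be any such functions of $A$.

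Fix a scheme. Suppose that each entry of each active column is computed explicitly by at least one processor. Mark each such event with a task of duration zero, called a *commit*.

In a *perturbed execution*, the commit of entry $i$ of column $j$ replaces the computed word by $v_{j,i}$. The values $v$ enter the computation only in this way. If several processors commit the same entry, they all obtain the same value.

**Definition.** A program with such commits is an *elimination algorithm* if there is an open set $\mathcal U$ of pairs $(A,v)$, containing a pair in which $v$ is exact for $A$, such that:

1. all perturbed executions in $\mathcal U$ have the same DAG and evaluate the same local functions;
2. the word presented to a commit of entry $i$ of column $j$ is entry $i$ of $x_j(A,v)$.

Condition 1 is local, so it permits branching on signs or pivots. Condition 2 says that the transformations applied to later columns are those generated from the computed pivot columns, even when these contain small errors.

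The algorithms named after Theorem 1 have this property, because they generate each transformation from computed entries as in Section 2.3. Accumulating transformations, delaying updates, and reassociating products all rest on identities valid for every $v$. None of them affects condition 2.

## 4 The Lower Bound

Fix an elimination algorithm and $\alpha,\beta>0$. We first choose a generic input. We then show that a processor which commits many entries in some columns, and few in certain earlier ones, must have received many words recently. A doubling argument shows that this situation keeps recurring.

### 4.1 A Generic Input

For $v$ exact for $A$, let
$$A^{(y)}=N_{y-1}\cdots N_1\,[\,a_y\ \cdots\ a_n\,]$$
be the trailing matrix at stage $y$.

**Lemma 1.** *There is $(A^*,v^*)\in\mathcal U$, with $v^*$ exact for $A^*$, such that for all $y$ and $d\le n-y+1$, every $d\times d$ submatrix of the first $d$ columns of $A^{*(y)}$ is nonsingular.*

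*Proof.* The exact $v$ depends continuously on $A$. So the matrices whose exact pair lies in $\mathcal U$ form a nonempty open set. On this set, the nonvanishing of any one of the minors is an open condition.

It is also a dense condition. Fixing $a_1,\dots,a_{y-1}$ fixes $N_1,\dots,N_{y-1}$, and $A^{(y)}$ is then a surjective linear function of the other columns. A finite intersection of dense open subsets is nonempty. ∎

### 4.2 What a Processor Must Receive

Let $\tau_y$ be the earliest time at which any processor commits an entry in a column numbered $y$ or higher. Put $\tau_y=0$ for $y\le0$. The sequence $\tau_y$ is nondecreasing.

Fix a processor $p$ and a prefix of its task sequence. Let $I_j$ be the set of entries of column $j$ that $p$ commits in this prefix.

**Lemma 2.** *Let $j_1,\dots,j_k$ be distinct columns, and let $y_1<\dots<y_k$ be columns such that*
$$y_s<j_s\quad\text{and}\quad |I_{y_s}|\le j_s-y_s\qquad(1\le s\le k).$$
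*Then the receives in the prefix that start at or after time $\tau_{y_1}$ carry at least $\sum_s|I_{j_s}|$ words.*

*Proof.* Let $z$ consist of the variables $v_{y_s,i}$ with $1\le s\le k$ and $i\notin I_{y_s}$. Let $f$ consist of the entries of $x_{j_s}$ indexed by $I_{j_s}$, for $1\le s\le k$.

By condition 2, processor $p$ computes $f$ from its initial words, the values returned by its own commits, and the words it receives. The first two do not depend on $z$. Neither does a message sent before time $\tau_{y_1}$. By the chain rule, the number of words in the statement is at least the rank of $\partial f/\partial z$ at any point of $\mathcal U$. We will find a point where this Jacobian has full row rank.

*Choosing $A$.* Set $v=v^*$. By (3), the Jacobian is a linear function of $A$, defined for all $A$. Suppose it has full row rank at one matrix $A^\circ$. Then some maximal minor is a nonzero polynomial in $A$, so it is nonzero at matrices $A$ arbitrarily close to $A^*$. These give points of $\mathcal U$.

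We take $A^\circ$ to be any matrix whose column $j_s$ equals $a^*_{y_s}$ for each $s$.

*Block triangular form.* Fix $s$, and abbreviate $j=j_s$ and $y=y_s$. Hold $v_1,\dots,v_{y-1}$ at their starred values. Then $N_{y-1}\cdots N_1a^*_y=v_y^*$, and (2) gives
$$x_j(A^\circ,v)=N_{j-1}\cdots N_y\,v_y^*=-N_{j-1}\cdots N_y\,(v_y-v_y^*).$$
At $v^*$, the derivative of this expression with respect to $v_{y'}$ vanishes for $y'>y$. Its derivative with respect to $v_y$ is $-M$, where $M=N_{j-1}\cdots N_y$ is evaluated at $v^*$.

So $\partial f/\partial z$ is block triangular. Its $s$th diagonal block is the submatrix of $-M$ with rows in $I_j$ and columns outside $I_y$.

*The diagonal blocks.* Let $\lambda$ be supported on $I_j$, and suppose that $u=M^T\lambda$ is supported on $I_y$. Since $v^*$ is exact, $M$ annihilates the first $j-y$ columns of $A^{*(y)}$. Hence $u$ is a linear dependence among at most $j-y$ rows of those columns.

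Lemma 1 forces $u=0$. Since $M$ has full row rank, $\lambda=0$. Every diagonal block therefore has full row rank, and so does the Jacobian. ∎

**Lemma 3.** *Under the hypothesis of Theorem 1, for each integer $j_0$ with $n/2<j_0\le n$ there is an integer $k\ge1$ such that*
$$\tau_{j_0}-\tau_{j_0-10k}\ \ge\ \alpha+\beta k^2/2. \tag{4}$$

*Proof.* At time $\tau_{j_0}$, some processor $p$ commits an entry of a column $j\ge j_0$. Use the prefix of $p$ that ends with this commit.

Call $k$ *good* if at least $k$ columns $c$ in the interval $(j-5k,\,j]$ have $|I_c|\ge k$. The number $1$ is good, and no number above $n$ is. Let $k$ be the largest good power of two, and let $j_1,\dots,j_k$ be columns that witness it.

*Case $10k\le j$.* Since $2k$ is not good, fewer than $2k$ columns in $(j-10k,\,j]$ have $|I_c|\ge2k$. Among the $3k$ columns of $(j-10k,\,j-7k]$, we can therefore find $y_1<\dots<y_k$ with $|I_{y_s}|<2k$.

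Each difference $j_s-y_s$ exceeds $2k$, so Lemma 2 applies. It shows that $p$ receives at least $k^2$ words between times $\tau_{y_1}\ge\tau_{j_0-10k}$ and $\tau_{j_0}$.

*Case $10k>j$.* Here $\tau_{j_0-10k}=0$ and $k>n/20$. Hold $v=v^*$. In columns $j_1,\dots,j_k$, processor $p$ presents at least $k^2$ values to its commits. These are linearly independent linear functions of $A$, because each product $N_{c-1}\cdots N_1$ has full row rank and different columns of $A$ are independent variables.

By the chain rule, the initial and received words of $p$ number at least $k^2$. At most $n^2/800<k^2/2$ of them are initial, so at least $k^2/2$ are received.

In both cases one processor receives at least $k^2/2$ words, in at least one message, during $[\tau_{j_0-10k},\tau_{j_0}]$. This proves (4). ∎

### 4.3 Concluding the Analysis

*Proof of Theorem 1.* Start from $j_0=n$. Apply Lemma 3 and replace $j_0$ by $j_0-10k$, repeating until $j_0\le n/2$. The resulting values of $k$ sum to at least $n/20$. Since $\alpha+\beta k^2/2\ge k\sqrt{2\alpha\beta}$, adding the inequalities (4) gives
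$$\tau_n\ \ge\ \frac n{20}\sqrt{2\alpha\beta}.$$
This is the runtime bound.

The argument applies to the same DAG with $\gamma=0$ and any positive $\alpha$ and $\beta$. Hence $\alpha S+\beta W\ge n\sqrt{2\alpha\beta}/20$ for all such values. The execution contains a nonempty message, so we may take $\alpha=W$ and $\beta=S$. This yields (1). ∎

## 5 3D Multiplication of Band Matrices

We now turn to Theorem 2. In Sections 5 and 6, a *team* of $q$ processors works on matrices divided into square *tiles*, with $O(k)$ tile rows and tile columns. Each message carries one tile. A *tile operation* is a sum, product or factorization involving $O(1)$ tiles.

A *diagonal* is a set of tile positions $(i,c)$ on which $c-i$ is constant or, for the matrix being factored, on which $2c-i$ is constant. We list the tiles of a matrix diagonal by diagonal and deal them cyclically to the team.

A *band of width $h$* consists of $O(h)$ consecutive diagonals. Each processor owns $O(1+kh/q)$ of its tiles.

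**Lemma 4.** *Let $q\ge k$ and $1\le h=O(k)$. Let $G$ have nonzero tiles only within distance $h$ of its main diagonal, and let $X$ be a band of width $h$. Then $GX$ can be computed with*
$$O\big(h^{3/4}+(kh^2/q)^{2/3}\big)\ \text{messages}\quad\text{and}\quad O\big(h^{3/4}+kh^2/q\big)\ \text{tile operations}. \tag{5}$$

*Proof.* We use the 3D method of [ABGJP95], with cubes of side
$$\sigma=\big\lceil\max\big(h^{1/4},\,(kh^2/q)^{1/3}\big)\big\rceil\le h.$$
Index the tile product $G_{ii'}X_{i'c}$ by $(i,i',c)$. For $\sigma$ consecutive values of $i'$, the relevant $i$ and $c$ lie in intervals of length $O(h)$. So $O(kh^2/\sigma^3)=O(q)$ aligned cubes cover all the products. Each input or output tile belongs to $O(h/\sigma)$ of them.

Assign $O(1)$ cubes to each processor. In the first phase, owners send their tiles to the cubes, and the cubes are evaluated. In the second, partial sums go to the owners of the output tiles and are added there.

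For its cubes, a processor transfers $O(\sigma^2)$ tiles and performs $O(\sigma^3)$ tile operations. As an owner, it transfers and adds
$$O\big((1+kh/q)\,h/\sigma\big)=O(h^{3/4}+\sigma^2)$$
tiles. Substituting for $\sigma$ gives (5). ∎

Suppose $q\ge k^{3/2}$, and consider a recursion that performs $O(k/h)$ such products for each power of two $h=O(k)$. Each term of (5) then contributes a geometric series. The total is
$$O(k+k^2/q^{2/3})=O(k)\ \text{messages}\quad\text{and}\quad O(k+k^3/q)\ \text{tile operations}. \tag{6}$$

A single dense product is the case $h=\Theta(k)$, so it also satisfies (6). So does moving a matrix between teams, or between any two layouts with $O(1+k^2/q)$ tiles per processor.

## 6 Nearly Square QR

This section recasts Tiskin's wavefront method [Tis07] as a recursion on band matrices. Working with whole tiles lets us count individual messages.

Let $X$ have $k$ tile columns and $\mu\in\{k,2k\}$ tile rows, where $k$ is a power of two. Give tile $(i,c)$ the *label*
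$$d(i,c)=2c+\mu-i-1.$$

We use the ordering of Sameh and Kuck [SK78] on tiles. For $c<i\le\mu$, at time $d(i,c)$, we factor tile $(i-1,c)$ stacked on tile $(i,c)$. This leaves a triangle above a zero tile, and the transformation is applied to tile rows $i-1$ and $i$. If $\mu=k$, we also triangularize tile $(k,k)$ alone at time $d(k,k)$.

The factorizations at $(i+1,c)$ and $(i-1,c-1)$ come one time unit before the one at $(i,c)$. Simultaneous factorizations act on disjoint rows. Thus zero tiles, once created, are preserved, and $X$ is triangular by time $4k$.

Let $G_s$ be the product of the transformations at time $s$, or the identity if there are none. Put $X_0=X$ and $X_s=G_sX_{s-1}$. Each $G_s$ is block tridiagonal, and it is determined by the tiles of $X_{s-1}$ with labels $s$ and $s+1$.

**Algorithm 1.** $\text{SWEEP}(s,h)$, where $h$ is a power of two.

*Input:* the tiles of $X_s$ with labels in $(s,\,s+2h]$.
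*Output:* $G_{s+h}\cdots G_{s+1}$.

1. If $h=1$, perform the factorizations of time $s+1$ and return $G_{s+1}$.
2. Compute $G'=\text{SWEEP}(s,h/2)$.
3. Compute the tiles of $G'X_s$ with labels in $(s+h/2,\,s+3h/2]$.
4. Compute $G''=\text{SWEEP}(s+h/2,h/2)$ from these tiles.
5. Return $G''G'$.

### 6.1 Base Case

Line 1 involves at most one factorization in each tile column. We assign the columns to distinct processors. Each fetches its tiles, factors them, and sends the tiles of the orthogonal factor to their owners. It keeps the resulting triangle for the next factorization in that column. This takes $O(1)$ messages and tile operations.

In Section 7, the input $X$ may already contain zeros in known positions. We make each local factorization respect them. It treats columns from left to right, applies each reflector only to rows at the current stage, and finally permutes the pivot rows into place. A pivot position with no such row is filled by a row that is zero in these tiles.

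Known zeros are never read, and pivot entries are passed on as computed. Apart from row permutations, every transformation is then composed of steps in the sense of Section 2.3.

### 6.2 Inductive Case

The input to line 2 is part of the given input. The matrix $G'$ has tile bandwidth $h/2$, and adjacent tiles in a column have adjacent labels. So line 3 needs only the labels in $(s,\,s+2h]$, and it produces exactly the input required by line 4. Lines 3 and 5 are products covered by Lemma 4.

### 6.3 Concluding the Analysis

**Lemma 5.** *If $q\ge k^{3/2}$, a team can compute a triangular $R$ and an explicit orthogonal $G$ with $GX=\begin{bmatrix}R\\0\end{bmatrix}$ within the costs (6).*

*Proof.* The call $\text{SWEEP}(0,4k)$ returns $G$. It makes $4k/h$ calls at each size $h$, so (6) applies. The base cases supply the diagonal tiles of $R$. One dense product $GX$ supplies the others. ∎

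## 7 A Pipelined Reduction Tree

Applying Lemma 5 at each level of a binary tree would multiply its costs by the height of the tree. We avoid this by overlapping the levels. Nodes near the leaves use large blocks, which keeps their 3D products efficient. Nodes higher up use smaller blocks, which shortens the delay before their parents can start. Smaller blocks require more teams per node, but there are fewer such nodes.

Let $K$ be the largest power of two not exceeding $\min(q^\delta,n)$, and put $b=n/K$. The hypotheses of Theorem 2 give
$$K=\Theta(q^\delta),\qquad K^{3/2}\le q,\qquad b^2=O(n^2/q).$$

A *block* of order $t\le n$, where $t$ is a power of two, is stored on one team in tiles of order $\min(b,t)$. A *block task* receives $O(1)$ blocks, multiplies them or factors them by Lemma 5, and sends $O(1)$ blocks. By (6), any path through a block task contains
$$O(t\,n^2/q)\ \text{operations},\qquad O(t\,b)\ \text{words},\qquad O(1+t/b)\ \text{messages}. \tag{7}$$

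### 7.1 The Leaves

Form $r=P/q$ teams and give each $m/r$ consecutive rows of $A$.

If $q=1$, each processor factors its rows locally, in $O(mn^2/P)$ operations. If $q>1$, each team holds one block of order $n$, with $O(b^2+n^2/q)=O(mn/P)$ entries per processor. It factors this block by Lemma 5.

Next, merge the triangles in pairs using Lemma 5. Do this twice, or until one triangle remains. Each round is a block task with $t=n$. If $r\le4$, we now have $R$. Otherwise $r/4=2^g$ triangles remain, for some $g\ge1$.

### 7.2 The Inner Nodes

Combine these triangles along a binary tree with levels $\ell=1,\dots,g$. Let $k_*$ be the largest power of two not exceeding $\min(g,n)$. Level $\ell$ uses blocks of order
$$t_\ell=n/k_\ell,\qquad\text{where }k_\ell=\min\big(2^{\lfloor\ell/3\rfloor},\,k_*\big).$$
Since $g=O(n)$, we have $k_*=\Theta(g)$, and so
$$\sum_{\ell=1}^g t_\ell\ \le\ \sum_{\ell\ge1}\frac n{2^{\lfloor\ell/3\rfloor}}+\frac{gn}{k_*}=O(n). \tag{8}$$

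Each node is a triangular array in the style of Gentleman and Kung [GK81]. It has *cells* $(j,c)$ for $1\le j\le c\le k_\ell$, and each cell is a team. The number of cells in the whole tree is at most
$$\frac r4\sum_{\ell=1}^g2^{-\ell}k_\ell^2\ \le\ \frac r4\sum_{\ell\ge1}2^{-\ell/3}\ <\ r.$$
We can therefore give every cell its own team.

A node interleaves the block rows of its two input triangles and numbers them $i=1,\dots,2k_\ell$. Block row $i$ begins in block column $\lceil i/2\rceil$. Cell $(j,c)$ performs the block tasks $(i,j,c)$ for $i=j,\dots,2j$, in that order. Task $(i,j,c)$ is as follows.

- It receives block $c$ of row $i$. The block comes from a child if $i\ge2j-1$, and from cell $(j-1,c)$ otherwise.
- If $i=j$, it stores this block as the cell's pivot block.
- If $i>j$ and $c=j$, it factors the pivot block stacked on the new block. It keeps the triangle and passes the orthogonal factor to cell $(j,j+1)$.
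- If $i>j$ and $c>j$, it receives that factor from cell $(j,c-1)$ and applies it to its own two blocks. It keeps the upper result, passes the lower one to cell $(j+1,c)$, and passes the factor to cell $(j,c+1)$.
- If $i=2j$, it then sends the pivot block to the parent node.

Transfers to nonexistent cells or nodes are omitted.

By induction on $j$, the block rows $j,\dots,2j$ are exactly those that reach block column $j$ within the node, and cell row $j$ annihilates that column in all but the first. The pivot blocks therefore end up forming the merged triangle.

The block order at most halves from one level to the next. Hence a tile sent to a parent splits into at most four tiles, and (7) still applies.

**Lemma 6.** *Every path through the tree contains $O(n^3/q)$ operations, $O(nb)$ words and $O(K+g)$ messages.*

*Proof.* We place the block tasks on an auxiliary time axis. Set $\theta_1=0$ and $\theta_{\ell+1}=\theta_\ell+6t_\ell$. Assign to task $(i,j,c)$ at level $\ell$ the interval of length $t_\ell$ that ends at
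$$\theta_\ell+(i+j+c)\,t_\ell.$$

Within a node, the immediate predecessors of this task are among $(i-1,j,c)$, $(i,j-1,c)$ and $(i,j,c-1)$. Their intervals end where its interval begins.

Between levels, consider the entry in row $x$ and column $y$ of a triangle. At level $\ell$ it lies in block $(j,c)=(\lceil x/t_\ell\rceil,\lceil y/t_\ell\rceil)$. It is sent by task $(2j,j,c)$, whose interval ends no later than
$$\theta_\ell+3x+y+4t_\ell.$$
At level $\ell+1$ it lies in some block $(j',c')$, and it is received by a task $(i,j',c')$ with $i\ge2j'-1$. That task's interval begins no earlier than
$$\theta_{\ell+1}+3x+y-2t_{\ell+1}.$$
Since $t_{\ell+1}\le t_\ell$, the sender's interval precedes the receiver's.

The block tasks on any path thus have nonoverlapping intervals inside $[0,\theta_g+4n]$. By (8), their block orders sum to $O(n)$. Each order is at least $n/k_*$, so the path contains $O(g)$ block tasks. Summing (7) over them proves the lemma. ∎

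### 7.3 The Q-Factor

Every cell saves the orthogonal factors it has used. To form the first $n$ columns $Y$ of the Q-factor, place $I_n$ at the root and run the block tasks in reverse. Each task applies its transposed factor, using zeros for annihilated blocks.

A transformation from cell row $j$ needs no task in a block column $c<j$, because the rows it acts on are zero there. Each node hands its children matrices that are block upper triangular. These remain block upper triangular for the children's coarser partition. So the reversed tasks suffice, and Lemma 6 bounds their cost. Applying the factors from Section 7.1 then gives $A=YR$ with $Y^TY=I$.

We convert $Y$ to Householder representation by the method of [BDGJKN15]. Split $Y$ into its first $n$ rows $Y_1$ and the remainder $Y_2$. Run Gaussian elimination on $Y_1$, adding to each pivot its sign, where zero counts as positive. No pivot vanishes, and we obtain $Y_1+D=LU$ for a diagonal sign matrix $D$. Put
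$$V=\begin{bmatrix}L\\Y_2U^{-1}\end{bmatrix},\qquad T=UDL^{-T}.$$

From $VU=Y+\begin{bmatrix}D\\0\end{bmatrix}$ we get $V^TV=T^{-1}+T^{-T}$. Hence $I-VTV^T$ is orthogonal. Its first $n$ columns are $-YD$, so the matching triangular factor is $-DR$.

The first team computes $L$, $U$ and their inverses by the usual $2\times2$ block recursion. A call on $h\times h$ tiles makes two half-size calls and $O(1)$ products. The signs are chosen in the single-tile base cases. Each product lies within a band of width $h$, so (6) bounds the total cost.

Each member of that team then broadcasts its $B=O(n^2/q)$ words of $U^{-1}$ to the corresponding members of the other teams. Sending them down a binary tree in $\log_2 r$ pieces takes $O(\log r)$ messages and $O(B+\log r)=O(nb)$ words. Finally, each team forms its rows of $V$ with one product, and the first team forms $T$ and $-DR$.

### 7.4 Concluding the Analysis

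*Proof of Theorem 2.* Add the costs of Sections 7.1–7.3. Since $n^3/q\le mn^2/P$, we obtain
$$F=O(mn^2/P),\qquad W=O(nb)=O(n^2/q^\delta),\qquad S=O(q^\delta+\log P).$$

By Section 6.1, the triangularization consists of steps as in Section 2.3. Commit the leading entry of a row when a local factorization first reads it at that stage. Each orthogonal factor is then a function of committed values, and later columns are updated by exact products with those factors. So this is an elimination algorithm. ∎

## 8 Discussion

### 8.1 Comparison With Similar Algorithms

The tables compare Theorem 2 with the costs reported in [BDGJK18].

**Table 1.** Matrices with $m/n\le P$.

| algorithm | # operations | # words | # messages |
|:--|:-:|:-:|:-:|
| CAQR | $mn^2/P$ | $n^2/q^{1/2}$ | $q^{1/2}(\log P)^2$ |
| 3D-CAQR-EG | $mn^2/P$ | $n^2/q^\delta$ | $q^\delta(\log P)^2$ |
| Theorem 2 | $mn^2/P$ | $n^2/q^\delta$ | $q^\delta+\log P$ |

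**Table 2.** Matrices with $m/n\ge P$.

| algorithm | # operations | # words | # messages |
|:--|:-:|:-:|:-:|
| TSQR | $mn^2/P+n^3\log P$ | $n^2\log P$ | $\log P$ |
| 1D-CAQR-EG | $mn^2/P$ | $n^2$ | $(\log P)^2$ |
| Theorem 2 | $mn^2/P$ | $n^2$ | $\log P$ |

The range of $P$ is also wider. For square matrices, 3D-CAQR-EG requires $P(\log P)^2=O(n^{1/(1+\delta)})$. Theorem 2 allows $P=O(n^{1/\delta})$, which reaches tiles of constant size.

Tiskin [Tis07] obtained the square tradeoff in the BSP model, where latency counts supersteps. The idea of Section 6 is his. The rectangular extension in [SBDH17] carries a factor $(\log P)^2$.

Overlapping the eliminations of successive columns is classical [SK78, GK81, CR86], and it has been used to shorten the critical paths of tiled QR [BJLR11]. The new ingredient in Section 7 is the gradual reduction of block size up the tree. It keeps both the total delay and the number of teams within constant factors of those at the leaves.

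### 8.2 Lower Bounds

For algorithms using conventional arithmetic, [BDGJK18] quotes the bounds
$$F=\Omega(mn^2/P),\qquad W=\Omega(n^2/q^{2/3}),\qquad S=\Omega(q^{1/2}+\log P);$$
see [DGHL12, BCDHKS14] for their hypotheses. For elimination algorithms with balanced input that are subject to these bounds, Theorem 1 supplies the missing constraint:
$$W=\Omega\!\left(\frac{n^2}{\min(S,\,q^{2/3})}\right).$$
(For bounded $q$, this is just the quoted bandwidth bound.) Given any latency budget $S\ge q^{1/2}+\log P$, choose $\delta$ so that $q^\delta=\min(S,q^{2/3})$. Within its size conditions, Theorem 2 then attains all these bounds up to constant factors.

Earlier tradeoffs were proved for prescribed dependence graphs [PU87, SCKD16]. From that work we take the idea of charging costs to successive stretches of a dependence chain. Bounding communication by the rank of a matrix of derivatives goes back to Abelson [Abe80]. The QR bounds of [BDHS11, EILR24] count the operands of specified scalar operations.

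Lemma 2 makes no assumption about how updates are evaluated or transmitted. This matters because both can beat their classical costs, through fast multiplication [Ope26] and network coding [ZLL26]. Neither can help an elimination algorithm beat (1).

### 8.3 Limitations and Extensions

Theorem 1 relies on explicit pivot columns and on condition 2. It says nothing about Cholesky-based QR [HS19], determinant-based methods [Csa76], or matrix iterations. It also excludes orderings that destroy earlier zeros. Extending it to those orderings, and to bulge-chasing reductions for eigenvalue problems, is a natural next question.

Theorem 2 assumes a tile layout when $q>1$, whereas 3D-CAQR-EG starts from a row-cyclic layout. A full-rank matrix of any size can be brought to power-of-two dimensions by adjoining an identity block and zero rows, at a constant-factor cost.

Our cost analysis is in exact arithmetic. The factors $R$ and $Y$ are obtained by orthogonal transformations alone. The conversion in Section 7.3 uses explicit triangular inverses, and we make no claim about its rounding errors. We have not optimized constants or implemented the algorithm.
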